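# The Price of a Common Drift in Stochastic and Adversarial Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study semi-bandits in which an adversary adds the same number $c_t\in[-B,B]$ to the loss of every arm in round $t$. When all actions have $m$ arms, this drift cancels from the regret, yet existing bounds grow with $B$. We show that its cost is governed by one integer $\kappa$, the largest number of pairwise disjoint actions that form a face of the action polytope.

If $\kappa=1$, as for all matroids of rank at least two, the best-of-both-worlds bounds of Zimmert, Luo and Wei (2019) survive arbitrarily large drift. If $\kappa\ge2$, the minimax regret is $\Theta(Bm\sqrt{\kappa T})$, with universal constants, once $B$ and then $T$ are large. A single anytime algorithm attains the optimal drift terms in the stochastic and adversarial regimes together, up to factors logarithmic in the number of arms.

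## 1 Introduction

In the combinatorial semi-bandit problem, a learner repeatedly picks a set of $m$ out of $d$ arms from a given family, pays the losses of those arms, and sees each of them. For losses in $[-1,1]$, Zimmert, Luo and Wei (2019), henceforth ZLW, gave one algorithm with regret $\mathcal O(\log T)$ in stochastic environments and $\mathcal O(\sqrt{mdT})$ in adversarial ones.

Their experiments include an environment in which all arms move up and down together. They motivate it by an attack that slows every link of a network equally. Such a *common drift* never changes the comparison between two actions. However, their guarantee covers it only because it fits within the assumed loss range. If the drift is $B$ times larger than the differences between arms, rescaling multiplies their adversarial bound by $B$ and their stochastic bound by $B^2$.

With full information this dependence can be removed (Cesa-Bianchi et al., 2007), and in multi-armed bandits it cannot (Gerchinovitz and Lattimore, 2016). We ask what the drift costs on a given combinatorial action set. Our results are as follows.

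1. We give an algorithm that keeps the problem-dependent constants of ZLW and adds one term for the drift. This term vanishes if $\kappa=1$. Otherwise it is, up to logarithmic factors in $d$, $Bm\sqrt{\kappa T}$ in the adversarial case and $B^2m^2\kappa\log(T)/\Delta_{\min}$ in the stochastic case (Sections 2.1 and 3.1).
2. We prove lower bounds of these orders on *every* action set with $\kappa\ge2$. A second algorithm matches the adversarial coefficient of $B$ up to a universal constant (Section 3.1).
3. We compute $\kappa$ for the standard action sets. It is $1$ for matroids of rank at least two, $2$ for assignments, and the vertex connectivity for paths in a layered network (Sections 3.2 and 3.3).
4. For unbounded drift, we determine whether the regret has order $\sqrt T$, $T^{2/3}$ or $T$ (Section 5).

The main idea concerns the sampling rule, of which ZLW require only the correct mean. Differences between arms of one action are free of drift, so an action that meets two others lets us compare them. We show that the average of any $2\kappa$ actions can be resampled so that at least half of the probability goes to such connecting actions. Resampling preserves the mean and therefore costs no regret.

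### 1.1 Related work

**Semi-bandits.** Best-of-both-worlds bounds have been refined to depend on the optimal loss, the variance or the path length (Ito, 2021; Tsuchiya et al., 2023). They have also been obtained by perturbed leaders on matroids (Chen and Honda, 2026). Bounds based on variation can discount a constant or slow drift, but they grow with $B$ when $c_t=\pm B$ is a fresh random sign. We know of no earlier characterization of the dependence on $B$ for general action sets.

**Effective loss range.** In our units, Gerchinovitz and Lattimore (2016) prove an $\Omega(B\sqrt{dT})$ lower bound for $m=1$. Our lower bounds adapt their correlated-noise construction. Cesa-Bianchi and Shamir (2018) avoid this obstacle through side information, and Thune and Seldin (2018) through one free extra observation. The latter also adapt to an unknown range, whereas we take the range as known. Cancelling a shift by taking differences is their idea, and it also appears in Kirschner and Krause (2021). Here no observation is free, and the action set dictates which differences can be seen.

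Our condition $\kappa=1$ is an analogue of local observability in partial monitoring, and the three exponents of Section 5 are familiar from that theory (Bartók et al., 2014; Kirschner et al., 2020). For larger values, $\kappa$ plays a role like that of the independence number of a feedback graph (Mannor and Shamir, 2011).

**Regularizers.** We use the hybrid regularizer of ZLW and the self-bounding argument of Wei and Luo (2018) and Zimmert and Seldin (2021). Our Tsallis exponent is tuned as in Eldowa et al. (2023). Concave transforms of an entropy were used by Bilodeau et al. (2023). A maximum of two regularizers appears in recent work on causal bandits (arXiv:2612.48989).

## 2 Problem Setting and Algorithm

The learner is given $\mathcal X\subset\{0,1\}^d$ with $|\mathcal X|\ge2$. We identify an action with its set of arms. Every arm belongs to some action, and every action has exactly $m$ arms. Equal size is precisely the condition under which a common drift cancels from the regret.

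In round $t$, the learner picks $X_t\in\mathcal X$ and the environment picks
$$\ell_t=c_t\mathbf 1+u_t,\qquad |c_t|\le B,\quad u_t\in[-1,1]^d .$$
The learner then sees $\ell_{ti}$ for $i\in X_t$. The environment may depend on the whole past, but not on the learner's coins in the current round. The bound $B\in[1,\infty]$ is known. The pseudo-regret is
$$\overline{\mathrm{Reg}}_T=\max_{x\in\mathcal X}\mathbb E\sum_{t=1}^T\langle X_t-x,\ell_t\rangle .$$
We write $x^*$ for a maximizer and $R_T(\mathcal X,B)$ for the minimax value.

An environment is *stochastic* if there are constants $\Delta_x>0$ with $\mathbb E_t\langle x-x^*,\ell_t\rangle\ge\Delta_x$ for all $t$ and all $x\ne x^*$. Here $\mathbb E_t$ conditions on the past. This includes i.i.d. vectors $u_t$ with a unique best action, combined with arbitrary drift. We put $\Delta_{\min}=\min_{x\ne x^*}\Delta_x$.

**Definition.** A *split face* is a set of pairwise disjoint actions that is the set of all minimizers over $\mathcal X$ of some linear function. We denote the largest size of a split face by $\kappa=\kappa(\mathcal X)$.

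We have $1\le\kappa\le d/m$. A split face spans a simplex, so its nonempty subsets are split faces too. Hence $\kappa=1$ exactly when any two adjacent vertices of the action polytope share an arm.

**Notations.** We write $\mathcal P=\operatorname{Conv}(\mathcal X)$ and $D_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle$. Outside Section 5, the notation $\mathcal O,\Omega,\Theta$ hides only universal constants unless stated otherwise.

### 2.1 Our algorithm

Fix a list of actions $b^1,\dots,b^n$, with repetitions allowed. Call $b^s$ *isolated* if it is disjoint from all other entries. Call an action *linked* if it meets $b^s$ for at least two indices $s$.

**Lemma 1.** *There is a distribution $Q$ on $\mathcal X$ with mean $\frac1n\sum_sb^s$ under which the unlinked actions have total probability at most $\kappa/n$. Each unlinked action in its support is an isolated $b^s$ and has probability at most $1/n$.*

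*Proof.* Let $I$ be the set of isolated entries. Among distributions with the required mean, choose $Q$ to minimize $Q(I)$.

Every action in the support lies in $\bigcup_sb^s$. If it meets only $b^s$, then it equals $b^s$, since the sizes agree, and $b^s$ is isolated. The arms of an isolated entry have mean $1/n$, so its probability is at most $1/n$.

It remains to show that $S=I\cap\operatorname{supp}Q$ is empty or a split face. Suppose it is neither. Then the smallest face containing the barycenter of $S$ has a vertex outside $S$. The barycenter lies in the relative interior of this face, so it is the mean of a distribution $Q'$ with $Q'(S)<1$. All actions in the support of $Q'$ lie in $\bigcup S$, so $Q'(I\setminus S)=0$. For small $\varepsilon>0$, the distribution $Q+\varepsilon(Q'-\mathrm{Unif}(S))$ has the same mean as $Q$ and less mass on $I$, a contradiction. ∎

Given $x\in\mathcal P$ with positive coordinates, fix any distribution $p$ on $\mathcal X$ with mean $x$. We now describe how to draw the played action $X$ and build a loss estimate $\hat u+\hat z$. Only $\hat z$ is affected by the drift.

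**Sampling rule for $\kappa=1$.** Draw $b^1,b^2\sim p$ independently, and draw $A$ from the distribution in Lemma 1. Let $\omega\ge1/2$ be the probability that $A$ is linked, given $b^1,b^2$. Play a uniformly random entry of $(b^1,A,b^2)$.

If $A$ is linked, fix arms $k_1\in A\cap b^1$ and $k_2\in A\cap b^2$. For $i\in b^1$ write
$$\ell_i-\tfrac1m\langle b^2,\ell\rangle=(\ell_i-\ell_{k_1})+(\ell_{k_1}-\ell_{k_2})+\big(\ell_{k_2}-\tfrac1m\langle b^2,\ell\rangle\big).\tag{1}$$
The three terms are revealed by the three entries, respectively. Let $\xi_i$ be $3/\omega$ times the term of the played entry, and let $\xi_i=0$ if $A$ is unlinked. Set
$$\hat u_i=b^1_i(\xi_i+12)/x_i,\qquad \hat z=0 .$$

**Sampling rule for $\kappa\ge2$.** Put $n=2\kappa$ and $\nu_0=p$. Given a measure $\nu_j$ of mass $M_j>0$, let $\mathbb P_j$ be the law of the experiment that draws $b^1,\dots,b^n$ independently from $\nu_j/M_j$ and then draws $A$ by Lemma 1. Pass the unlinked part to the next level:
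$$\nu_{j+1}(a)=M_j\,\mathbb P_j(A=a,\ A\text{ unlinked}).$$
Stop if this measure is zero. Lemma 1 gives $M_{j+1}\le M_j/2$, so
$$\mathbb Q=\sum_jM_j\,\mathbb P_j(\,\cdot\,\cap\{A\text{ linked}\})$$
is a probability distribution on tuples $(j,b^1,\dots,b^n,A)$. Write $x^j=\sum_a\nu_j(a)\,a$.

Extend $\mathbb Q$ by giving each arm $i\in A$ an *anchor* $Y_i$. First choose its *owner* $s$ uniformly among the indices with $i\in b^s$. If $nx^j_i>M_j$, put $Y_i=b^s$. Otherwise put $Y_i=b^{s'}$ for some $s'\ne s$ such that $b^{s'}$ meets $A$. In both cases fix an arm $k_i\in A\cap Y_i$.

Now toss a fair coin.

- On heads, draw from $\mathbb Q$ and play $A$. Set $\hat u_i=2A_i(\ell_i-\ell_{k_i}+2)/x_i$ and $\hat z=0$.
- On tails, play $b\sim p$. Set $\hat u=0$ and
$$\hat z_i=\frac{2}{x_i\,p(b)}\sum_{k\in b}\mathbb Q(i\in A,\,Y_i=b,\,k_i=k)\,(\ell_k+B+1).$$

For arms with $x_i>1/2$, replace these values by $\hat u_i=0$ and $\hat z_i=X_i(\ell_i+B+3)/x_i$.

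**Regularizer.** For $0<\gamma\le1$, the hybrid regularizer of ZLW is
$$\Psi(x)=\sum_i\big(-\sqrt{x_i}+\gamma(1-x_i)\log(1-x_i)\big).$$
Define
$$\Lambda=2+\log\frac{d}{m\kappa},\qquad q=1-\frac1\Lambda,\qquad C_{dr}=\begin{cases}0&\kappa=1,\\ Bm\sqrt\kappa\,\Lambda&\kappa\ge2,\end{cases}$$
$$H(x)=\frac1{4m\kappa^{1-q}}\sum_i\big(x_i^q+(1-x_i)^q-1\big),\qquad \psi=\Psi-C_{dr}\,H^{1/(2q)} .$$
The function $H$ is concave and nonnegative, and $q\ge1/2$. Hence $\psi$ is convex.

> **Algorithm 1.** Set $\hat L_0=0$ and $\eta_t=(t+10^6\gamma^{-2})^{-1/2}$. For $t=1,2,\dots$:
> 1. Compute $x_t=\arg\min_{x\in\mathcal P}\langle x,\hat L_{t-1}\rangle+\eta_t^{-1}\psi(x)$.
> 2. Play $X_t$ and form $\hat u_t,\hat z_t$ by the sampling rule at $x_t$.
> 3. Set $\hat\ell_t=\hat u_t+\hat z_t$ and $\hat L_t=\hat L_{t-1}+\hat\ell_t$.

**Intuition.** Ordinary importance weighting gives arm $i$ a variance of order $B^2/x_i$. We instead estimate its difference from another arm, with variance of order $1/x_i$, and estimate that other arm separately. Anchors are spread over much of $p$, so the second estimate behaves as if there were only about $\kappa$ actions. Each part has its own regularizer. The outer power $1/(2q)$ makes the second regularizer scale like a square root near a vertex, which is what logarithmic regret requires.

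## 3 Main Results

### 3.1 Arbitrary action set

We use the constants of ZLW unchanged. For $\alpha\in[0,\infty)^{\mathcal X}$, let $\bar\alpha=\sum_x\alpha_xx$ and $r(\alpha)=\sum_{x\ne x^*}\alpha_x\Delta_x$. Put
$$f(x)=\sum_{i\notin x^*}\sqrt{x_i},\qquad g(x)=\sum_{i\in x^*}\big(\gamma^{-1}-\gamma\log(1-x_i)\big)(1-x_i),$$
$$C_{adv}=\max_{\mathcal P}(f+g),\qquad C_{sto}=\max_{\alpha\ge0}\big(f(\bar\alpha)-r(\alpha)\big),\qquad C_{add}=\sum_{t\ge1}\max_{\alpha}\Big(\frac{100}{\sqrt t}g(\bar\alpha)-r(\alpha)\Big).$$
The last maximum is over probability vectors. For $\gamma=1$, Theorem 1 of ZLW gives $C_{adv}=\mathcal O(\sqrt{md})$, $C_{sto}=\mathcal O(md/\Delta_{\min})$ and $C_{add}=\mathcal O(m^2/\Delta_{\min})$.

**Theorem 1.** *Suppose that $B<\infty$ or $\kappa=1$, and let $T\ge2$. In every environment, Algorithm 1 satisfies*
$$\overline{\mathrm{Reg}}_T\le\mathcal O\Big((C_{adv}+C_{dr})\sqrt{T+\gamma^{-2}}\Big).$$
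*In every stochastic environment, it satisfies*
$$\overline{\mathrm{Reg}}_T\le\mathcal O\Big(\Big(C_{sto}+\frac{C_{dr}^2}{\Delta_{\min}}\Big)\log T+C_{add}+\frac{C_{adv}+C_{dr}}\gamma\Big).$$

The proof is in Section 4. Since $2+\log y\le2\sqrt y$, we always have $C_{dr}\le2B\sqrt{md}$, the order obtained by rescaling.

The drift terms are necessary on each individual action set, apart from the factors $\Lambda$ and $\Lambda^2$. To state this, fix a split face $S$ of size $\kappa$. Choose $\theta\in[-\frac12,\frac12]^d$ and $\zeta\in(0,1]$ such that $\langle\cdot,\theta\rangle$ is constant on $S$ and larger by at least $\zeta$ on all other actions.

**Theorem 2.** *Let $\kappa\ge2$ and $1\le B<\infty$.*

*(a) For every $T$,*
$$R_T(\mathcal X,B)=\Omega\Big(\min\big\{Bm\sqrt{\kappa T},\ \zeta^{1/3}(mT)^{2/3},\ \zeta T\big\}\Big).$$

*(b) For every $0<\Delta\le\zeta/(8\kappa B^2)$, there is an i.i.d. environment with $\Delta_{\min}=\Delta$ in which*
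$$\liminf_{T\to\infty}\frac{\overline{\mathrm{Reg}}_T}{\log T}\ge\frac{B^2m^2(\kappa-1)}{192\,\Delta}$$
*for every algorithm that keeps $\overline{\mathrm{Reg}}_T/\sqrt T$ bounded in each i.i.d. environment.*

In the adversarial case, a different algorithm removes $\Lambda$.

**Theorem 3.** *For every $\mathcal X$ there is a finite $C(\mathcal X)$ such that, for all $T$ and all $1\le B<\infty$,*
$$R_T(\mathcal X,B)\le\mathcal O\big(Bm\sqrt{(\kappa-1)T}\big)+C(\mathcal X)\sqrt T .$$

Theorems 2 and 3 are proved in Appendices B and C. Together they show that, whenever $\kappa\ge2$,
$$R_T(\mathcal X,B)=\Theta\big(Bm\sqrt{\kappa T}\big)\qquad\text{for } B\ge C(\mathcal X)\text{ and }T\ge B^6m^2\kappa^3/\zeta^2 .$$
Thus, under large drift, the problem has the regret of a $\kappa$-armed bandit with losses of size $Bm$, however many arms and actions there are. The constant $C(\mathcal X)$ comes from a compactness argument, and we do not bound it explicitly.

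### 3.2 Special case: matroids and $m$-sets

Let $\mathcal X$ be the bases of a matroid of rank $m\ge2$, and let $a,b$ be disjoint bases. By symmetric exchange (Brualdi, 1969), there are $i\in a$ and $j\in b$ such that $a-i+j$ and $b-j+i$ are bases. These sum to $a+b$, and each meets both $a$ and $b$. Hence $\kappa=1$, and a single exchange implements Lemma 1.

In particular, consider the $m$-set with $2\le m<d$. For i.i.d. $u_t$, order the arms by their means and put $\Delta_i=\mathbb E[u_{ti}-u_{tm}]$. With their choice of $\gamma$, ZLW show in the proof of their Theorem 3 that
$$C_{sto}\le\sum_{i>m}\frac1{4\Delta_i},\qquad C_{add}=\mathcal O\Big(\sum_{i>m}\frac{\log^2d}{\Delta_i}\Big),\qquad C_{adv}=\begin{cases}\mathcal O(\sqrt{md})&m\le d/2,\\ \mathcal O\big((d-m)\sqrt{\log\frac d{d-m}}\big)&m>d/2.\end{cases}$$
The term $C_{adv}/\gamma=\mathcal O((d-m)\log d)$ is absorbed by the bound on $C_{add}$, because $\Delta_i\le2$. For $T\ge\gamma^{-2}$, both of their optimal bounds therefore hold under arbitrary drift. For $m=1$, in contrast, $\kappa=d$.

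Every product $\mathcal X_1\times\mathcal X_2$ also has $\kappa=1$, since adjacent vertices agree in one factor. Two bandit problems that share a drift can thus be solved together with no dependence on $B$, although neither can be solved that way alone.

### 3.3 Special case: paths and assignments

Let the actions be the source–sink paths of a layered directed graph, with the edges as arms. The union of internally vertex-disjoint paths contains no further path, so they form a split face. Two edge-disjoint paths through a common inner vertex can exchange their tails, so they are not adjacent. Hence $\kappa$ is the maximum number of internally vertex-disjoint paths. In the routing example of ZLW, the dependence on $B$ can be removed exactly when some inner vertex lies on every route.

For perfect matchings of $K_{n,n}$ with $n\ge2$, we have $\kappa=2$. The two matchings of a Hamiltonian cycle form a split face. Three disjoint matchings use $3n$ edges, so the smallest face of the Birkhoff polytope containing them has dimension at least $3n-(2n-1)>2$. Theorem 1 gives regret $\mathcal O((n^{3/2}+Bn\log n)\sqrt T)$, compared with $\mathcal O(Bn^{3/2}\sqrt T)$ by rescaling. For large $B$ and $T$, the minimax regret is $\Theta(Bn\sqrt T)$.

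## 4 Proof of Theorem 1

Let $J_t(y)=\langle y,\hat L_{t-1}\rangle+\eta_t^{-1}\psi(y)$ and $\eta_0^{-1}=0$. As in ZLW, we split the regret into penalty and stability:
$$\sum_{t=1}^T\langle x_t-x^*,\hat\ell_t\rangle\le\sum_{t=1}^T(\eta_t^{-1}-\eta_{t-1}^{-1})\big(\psi(x^*)-\psi(x_t)\big)+\sum_{t=1}^T\mathrm{Stab}_t,\tag{2}$$
$$\mathrm{Stab}_t=\max_{y\in\mathcal P}\big\{\langle x_t-y,\hat\ell_t\rangle-J_t(y)+J_t(x_t)\big\}.$$
To verify (2), take $y=x_{t+1}$ for $t<T$ and $y=x^*$ for $t=T$, and telescope. This works for any regularizer.

We measure the distance from $x^*$ by
$$\delta(x)=\frac1m\sum_{i\notin x^*}x_i=\frac1m\sum_{i\in x^*}(1-x_i)\in[0,1].$$
The following three lemmas are proved in Appendix A.

**Lemma 2.** *For fixed $x$ and $\ell$, both sampling rules have the following properties.*

1. *$\mathbb EX=x$, and $\mathbb E[\hat u+\hat z]-\ell$ is a multiple of $\mathbf 1$.*
2. *$0\le\hat u_i\le24/x_i$ and $\mathbb E\hat u_i^2\le576/x_i$.*
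3. *If $\kappa\ge2$, then $\hat z\ge0$, $\hat z_i\le12B$ whenever $x_i>1/2$, and*
$$\sum_i\min\{x_i,1-x_i\}^{2-q}\,\mathbb E\hat z_i^2=\mathcal O\big(B^2m\kappa^q\Lambda\,\delta(x)^{1-q}\big).$$

**Lemma 3.** *On $\mathcal P$, we have $H\le\delta^q$ and $\psi(x^*)-\psi\le2f+g+C_{dr}\sqrt\delta$.*

**Lemma 4.** *$\mathbb E_t\,\mathrm{Stab}_t\le\mathcal O(\eta_t)\,\big(f+g+C_{dr}\sqrt\delta\big)(x_t)$.*

*Proof of Theorem 1.* We have $\langle x_t-x^*,\mathbf 1\rangle=0$. By Lemma 2, the left side of (2) therefore has expectation $\overline{\mathrm{Reg}}_T$. Also $\eta_1^{-1}=\mathcal O(1/\gamma)$, and $\eta_t^{-1}-\eta_{t-1}^{-1}\le\eta_t$ for $t\ge2$. Lemmas 3 and 4 give a universal constant $c_0$ with
$$\overline{\mathrm{Reg}}_T\le c_0\,\mathbb E\sum_{t=1}^T\eta_t\big(f+g+C_{dr}\sqrt\delta\big)(x_t)+\frac{c_0(C_{adv}+C_{dr})}\gamma.\tag{3}$$
The adversarial bound follows from $f+g\le C_{adv}$ and $\delta\le1$.

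In the stochastic case, let $\alpha_t$ be the conditional law of $X_t$. Then $\bar\alpha_t=x_t$ and $\overline{\mathrm{Reg}}_T\ge\mathbb E\sum_tr(\alpha_t)$. Subtract this inequality from twice (3), and assign one third of $r(\alpha_t)$ to each of the three terms.

Rescaling $\alpha$ in the definition of $C_{sto}$ gives
$$2c_0\eta_tf(x_t)-\tfrac13r(\alpha_t)\le12c_0^2\eta_t^2C_{sto}.$$
Since $r(\alpha_t)\ge\Delta_{\min}\delta(x_t)$,
$$2c_0\eta_tC_{dr}\sqrt{\delta(x_t)}-\tfrac13r(\alpha_t)\le3c_0^2\eta_t^2C_{dr}^2/\Delta_{\min}.$$
These two bounds sum to the logarithmic term.

For the remaining term, put $k=\lceil(6c_0/100)^2\rceil$. For $t\ge k$ we have $6c_0\eta_t\le100/\sqrt{\lfloor t/k\rfloor}$. Hence
$$\sum_t\big(2c_0\eta_tg(x_t)-\tfrac13r(\alpha_t)\big)\le kC_{add}+\mathcal O(C_{adv}).\qquad∎$$

## 5 Extension to Unbounded Drift

Call $\mathcal X$ *connected* if the graph joining actions that share an arm is connected. By Lemma 1, $\kappa=1$ implies connectedness. In this section, hidden constants may depend on $\mathcal X$.

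**Theorem 4.** *The minimax regret $R_T(\mathcal X,\infty)$ is $\Theta(\sqrt T)$ if $\kappa=1$. It is $\Theta(T^{2/3})$ if $\kappa\ge2$ and $\mathcal X$ is connected, and $\Theta(T)$ if $\mathcal X$ is disconnected.*

*Proof.* The first case follows from Theorem 1 and the usual full-information lower bound.

In the second case, the lower bound is Theorem 2(a) with $B\to\infty$. For the upper bound, play a uniformly random action with probability $\varepsilon=T^{-1/3}$. Otherwise play an action whose mean is the iterate of online gradient descent on $\mathcal P$. By connectedness, each $\ell_i-\ell_1$ is a telescoping sum of differences within single actions. Importance weighting in the exploration rounds therefore estimates $\ell-\ell_1\mathbf 1$ without bias and with second moment $\mathcal O(1/\varepsilon)$. The regret is $\mathcal O(\sqrt{T/\varepsilon}+\varepsilon T)$.

In the third case, let $U$ be the set of arms of one component. In the construction of Appendix B, use $u_t=\sigma_{t1}\mathbf 1_U+\sigma_{t2}(\mathbf 1-\mathbf 1_U)$. Every action reveals only $c_t+\sigma_{t1}$ or only $c_t+\sigma_{t2}$. The proof of Theorem 2(a) applies to these two groups of actions, with $N_{out}=0$, $\varepsilon=1/4$ and $B=5\sqrt T$. It gives regret at least $mT/16$. ∎

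## 6 Conclusions

A common drift costs as much as it does on the largest face of pairwise disjoint actions. When adjacent actions always intersect, a change of sampling rule and estimator makes the hybrid algorithm immune to it in both regimes.

We do not know whether the factor $\Lambda$ is needed for moderate $B$ or in the stochastic bound. We also make no claim of computational efficiency when $\kappa\ge2$. Actions of unequal sizes, for which the drift enters the regret itself, are a natural next case.

## A Omitted Details for the Proof of Theorem 1

### A.1 The estimators

*Proof of Lemma 2.* First let $\kappa=1$. Each of $b^1,A,b^2$ has mean $x$. Each term on the right of (1) lies in $[-2,2]$, so $|\xi_i|\le12$. Given $b^1,b^2$, the mean of $\xi_i$ is the left side of (1). By independence,
$$\mathbb E\hat u_i=\ell_i-\langle x,\ell\rangle/m+12 .$$
This proves claims 1 and 2.

Now let $\kappa\ge2$. The definition of $\nu_{j+1}$ gives
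$$\mathbb Q(\text{level }j,\ i\in A)=x_i^j-x_i^{j+1}.\tag{4}$$
Summing over $j$ shows that $A$ has mean $x$, and hence so does $X$. For $x_i\le1/2$,
$$\mathbb E\hat u_i=\ell_i+2-\mathbb E_{\mathbb Q}[\ell_{k_i}\mid i\in A],\qquad \mathbb E\hat z_i=\mathbb E_{\mathbb Q}[\ell_{k_i}\mid i\in A]+B+1 .$$
The sum is $\ell_i+B+3$, as it is for arms with $x_i>1/2$. We also have $0\le\hat u_i\le8/x_i$ and $\mathbb E\hat u_i\le4$. This proves claims 1 and 2. The pointwise bounds in claim 3 follow from $|\ell_i|\le B+1$ and $B\ge1$.

For the second moments, Lemma 1 and symmetry give
$$\mathbb P_j(A=a,\ A\text{ unlinked})\le\mathbb P_j(b^1=a,\ b^1\text{ isolated}).$$
Hence $\nu_{j+1}\le\nu_j\le p$ and $M_1\le\mathbb P_0(b^1\cap b^2=\emptyset)$. Disjoint $b^1,b^2$ satisfy $|x^*\setminus b^1|+|x^*\setminus b^2|\ge m$. Under $\mathbb P_0$ this sum has mean $2m\delta$, where $\delta=\delta(x)$. Markov's inequality gives
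$$M_j\le2\delta\cdot2^{-(j-1)}\qquad(j\ge1).\tag{5}$$

Put $\pi_{ij}(b)=\mathbb Q(\text{level }j,\ i\in A,\ Y_i=b)$ and $\mu_{ij}=\min\{1,nx_i^j/M_j\}$. Under $\mathbb P_j$ and given the list, the probability that $i\in A$ with owner $s$ is $b_i^s/n$. When the anchor is the owner, this gives $\pi_{ij}(b)\le\nu_j(b)$. Otherwise, independence of the entries gives
$$\pi_{ij}(b)\le M_j\sum_s\sum_{s'\ne s}\frac1n\,\mathbb P_j(i\in b^s,\ b^{s'}=b)\le\frac{nx_i^j}{M_j}\,\nu_j(b).$$
In both cases $\pi_{ij}(b)\le\mu_{ij}\,p(b)$. Writing $\pi_i=\sum_j\pi_{ij}$ and using (4),
$$\sum_b\frac{\pi_i(b)^2}{p(b)}\le2\sum_j\mu_{ij}\sum_{j'\ge j}\sum_b\pi_{ij'}(b)=2\sum_j\mu_{ij}\,x_i^j .$$

Let $x_i\le1/2$. On tails, $\hat z_i\le8B\pi_i(b)/(x_ip(b))$. Also $\mu_{ij}\le(nx_i/M_j)^q$, because $x_i^j\le x_i$. Therefore
$$x_i^{2-q}\,\mathbb E\hat z_i^2\le64B^2n^q\sum_jM_j^{-q}x_i^j .$$
We sum the right side over these arms, using
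$$\sum_i\min\{x_i,1-x_i\}\le\|x-x^*\|_1=2m\delta,\qquad \|x^j\|_1=mM_j .$$
Apart from the factor $64B^2n^q$, level $0$ contributes at most $2m\delta$. By (5), the other levels contribute at most
$$m\sum_{j\ge1}M_j^{1-q}\le\frac{m(2\delta)^{1-q}}{1-2^{-1/\Lambda}}\le3m\Lambda\,\delta^{1-q}.$$
Arms with $x_i>1/2$ add at most $(12B)^2\cdot2m\delta$ to the sum in claim 3. Since $\delta\le\delta^{1-q}$, the claim follows. ∎

### A.2 Regularization penalty

*Proof of Lemma 3.* For $z\in[0,1]$, we have $z^q+(1-z)^q-1\le\min\{z,1-z\}^q$. Hölder's inequality gives
$$4m\kappa^{1-q}H(x)\le\sum_{i\notin x^*}x_i^q+\sum_{i\in x^*}(1-x_i)^q\le m\delta^q\big((d/m)^{1-q}+1\big).$$
By the choice of $\Lambda$, $(d/m)^{1-q}\le e\kappa^{1-q}$. Hence $H\le\delta^q$ and $H^{1/(2q)}\le\sqrt\delta$. Finally, $-(1-z)\log(1-z)\le z\le\sqrt z$ gives $\Psi(x^*)-\Psi\le2f+g$. ∎

### A.3 Stability term

**Lemma 5.** *Let $\phi$ be continuous on $[0,\infty)$, with $\phi''$ positive and decreasing on $(0,\infty)$. If $x,\eta>0$ and $\eta s\ge-x\phi''(2x)$, then for all $y\ge0$,*
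$$(x-y)s-\eta^{-1}D_\phi(y,x)\le\frac{\eta s^2}{2\phi''(2x)} .$$
*In particular, for $\phi(z)=-\beta\sqrt z$ and $s\ge0$, the left side is at most $6\eta x^{3/2}s^2/\beta$.*

*Proof.* The left side is concave in $y$. Its derivative at $2x$ is nonpositive, because $\phi'(2x)-\phi'(x)\ge x\phi''(2x)$. So it suffices to consider $y\le2x$. There $D_\phi(y,x)\ge\phi''(2x)(y-x)^2/2$, and maximizing the resulting quadratic gives the bound. ∎

*Proof of Lemma 4.* Drop the index $t$. Arms that belong to every action are constant on $\mathcal P$, and we omit them. All other coordinates of $x$ lie in $(0,1)$, because $\Psi$ has infinite slope at both endpoints. First-order optimality gives
$$J(y)-J(x)\ge\eta^{-1}D_\psi(y,x).$$
We pair $\hat u$ with $\Psi$, and $\hat z$ with $\psi-\Psi$.

*The part $\hat u$.* Apply Lemma 5 with $\phi(z)=-\sqrt z$. Coordinate $i$ contributes at most $6\eta x_i^{3/2}\hat u_i^2$, which has expectation $\mathcal O(\eta\sqrt{x_i})$. This suffices for $i\notin x^*$. It also suffices for $i\in x^*$ with $x_i\le1/2$, since then $\sqrt{x_i}\le2(1-x_i)/\gamma$.

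For $i\in x^*$ with $x_i>1/2$, apply Lemma 5 at the point $1-x_i$, with $\phi(z)=\gamma z\log z$ and $s=-\hat u_i$. Its condition holds because $\eta\hat u_i\le48\gamma/1000\le\gamma/2$. The contribution is at most $48^2\eta(1-x_i)/\gamma$. The expected total is thus $\mathcal O(\eta)(f+g)(x)$.

*The part $\hat z$, for $\kappa\ge2$.* Put $\rho=1/(2q)\in(1/2,1]$. Concavity of $h\mapsto h^\rho$ gives
$$D_{-H^\rho}(y,x)\ge\rho H(x)^{\rho-1}D_{-H}(y,x).$$
Lemma 3 gives $H(x)^{\rho-1}\ge\delta^{1/2-q}$. Therefore
$$D_{\psi-\Psi}(y,x)\ge\sum_i\big(D_\phi(y_i,x_i)+D_\phi(1-y_i,1-x_i)\big),$$
where
$$\phi(z)=-\beta z^q,\qquad \beta=\frac{C_{dr}\,\delta^{1/2-q}}{8m\kappa^{1-q}}\ge\frac{B\Lambda}8,\qquad \phi''(2z)\ge\frac{\beta z^{q-2}}{6\Lambda}.$$

If $x_i\le1/2$, apply Lemma 5 at $x_i$ with $s=\hat z_i\ge0$. Otherwise apply it at $1-x_i$ with $s=-\hat z_i$. This is allowed because $\eta\hat z_i\le12B/1000\le\beta/(6\Lambda)$. By Lemma 2, the expected total is at most
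$$\frac{3\eta\Lambda}\beta\sum_i\min\{x_i,1-x_i\}^{2-q}\,\mathbb E\hat z_i^2=\mathcal O\Big(\frac{\eta B^2m^2\kappa\Lambda^2\sqrt\delta}{C_{dr}}\Big)=\mathcal O\big(\eta\,C_{dr}\sqrt\delta\big).\qquad∎$$

## B Proof of Theorem 2

Write $S=\{a^1,\dots,a^\kappa\}$. For parameters $\varepsilon_k\in[0,1/4]$, let
$$u_t=\theta+\sum_k\sigma_{tk}\,a^k,\qquad \sigma_{tk}\in\{\pm\tfrac12\},\quad \mathbb E\sigma_{tk}=-\varepsilon_k .$$
Put $n=\lfloor B\rfloor+1$. Draw $c_t$ from the distribution $w(z)\propto(n-|z|)^2$ on the integers with $|z|<n$. All these variables are independent. The normalizing constant of $w$ is $(2n^3+n)/3$, so
$$\sum_z\big(\sqrt{w(z+1)}-\sqrt{w(z)}\big)^2\le3/n^2\le3/B^2 .$$

Consider changing $\varepsilon_k$ from $0$ to $\varepsilon$. Playing $a^k$ reveals only $c_t+\sigma_{tk}$. After the change, this equals $z+\frac12$ with probability $(\frac12-\varepsilon)w(z)+(\frac12+\varepsilon)w(z+1)$. Bounding relative entropy by the $\chi^2$-divergence, one such observation contributes at most
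$$4\varepsilon^2\sum_z\frac{(w(z+1)-w(z))^2}{w(z+1)+w(z)}\le8\varepsilon^2\sum_z\big(\sqrt{w(z+1)}-\sqrt{w(z)}\big)^2\le\frac{24\varepsilon^2}{B^2}.$$
The other actions of $S$ contribute nothing. By data processing, an action outside $S$ contributes at most the divergence between the two laws of $\sigma_{tk}$, which is at most $6\varepsilon^2$.

Let $N_k$ count the plays of $a^k$, and $N_{out}$ the plays outside $S$. By the chain rule, the relative entropy between the two laws of the history satisfies
$$\mathrm{KL}_k\le24\varepsilon^2\,\mathbb EN_k/B^2+6\varepsilon^2\,\mathbb EN_{out},\tag{6}$$
where expectations are taken before the change.

**Part (a).** Let $R$ be the worst-case regret of an algorithm, and set
$$\varepsilon=\min\Big\{\frac B{20}\sqrt{\frac\kappa T},\ \Big(\frac\zeta{mT}\Big)^{1/3},\ \frac\zeta{4m}\Big\}.$$
Environment $0$ has all parameters zero. Environment $k$ has $\varepsilon_k=\varepsilon$ and the others zero. In environment $0$ we have $\mathbb EN_{out}\le R/\zeta$. By (6), the average of $\mathrm{KL}_k$ over $k$ is therefore at most $1/16+6\varepsilon^2R/\zeta$.

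If $R\ge\zeta/(96\varepsilon^2)$, then $R\ge m\varepsilon T/96$ by the choice of $\varepsilon$. Otherwise the average is at most $1/8$. Writing $\mathbb E^{(k)}$ for expectation in environment $k$, Pinsker's inequality gives
$$\frac1\kappa\sum_k\mathbb E^{(k)}N_k\le\frac T\kappa+\frac T4\le\frac{3T}4 .$$
In environment $k$, every action other than $a^k$ has gap at least $m\varepsilon$. Hence $R\ge m\varepsilon T/4$. In both cases (a) follows.

**Part (b).** The base environment has $\varepsilon_1=\Delta/m$ and all other parameters zero. The actions $a^k$ with $k\ge2$ have gap $\Delta$, and actions outside $S$ have gap at least $\zeta$.

For $k\ge2$, change $\varepsilon_k$ to $2\Delta/m$. Then $a^k$ is optimal by a margin of at least $\Delta$. By the assumption on the algorithm, the event $E=\{N_k>T/2\}$ has probability at most a constant times $T^{-1/2}$ before the change. The same holds for its complement after the change.

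The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. It gives $\mathrm{KL}_k\ge(\frac12-o(1))\log T$. By (6),
$$\mathbb EN_k+B^2\,\mathbb EN_{out}\ge(1-o(1))\frac{B^2m^2\log T}{192\,\Delta^2}.$$
Since $\zeta\ge\kappa B^2\Delta$, the regret in the base environment is at least $\Delta\sum_{k\ge2}(\mathbb EN_k+B^2\mathbb EN_{out})$. This proves (b). ∎

## C Proof of Theorem 3

Theorem 1 covers $\kappa=1$, so assume $\kappa\ge2$. We build a regularizer that acts, near each face, as a Tsallis entropy on the connected components of that face. All faces below are nonempty, and $\mathcal P$ counts as a face.

### C.1 Components of a face

Join two vertices of a face $F$ when they share an arm. Let $\Pi_F$ be the family of the arm sets of the resulting components. These sets are disjoint.

For $U\in\Pi_F$, write $x[U]=\frac1m\sum_{i\in U}x_i$. The corresponding component is the vertex set of the face $F_U=\{x\in F:x[U]=1\}$. Let $\kappa(F)$ denote $\kappa$ of the vertex set of $F$, and define on all of $\mathcal P$
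$$s_F(x)=\sum_{U\in\Pi_F}\sqrt{\kappa(F_U)\,x[U]} .$$

**Lemma 6.** *We have $s_F\le\sqrt\kappa$ on $\mathcal P$. If $G\subseteq F$ are faces, then $s_G\le s_F$ on $G$.*

*Proof.* A face of a face is a face, so $\kappa(\cdot)$ is monotone. We claim that
$$\sum_{U\in\Pi_F}\kappa(F_U)\le\kappa(F).\tag{7}$$
For each $U$, choose a linear function supported on $U$ whose minimizers among the vertices of $F_U$ form a largest split face. Subtract a multiple of $\mathbf 1_U$ so that its minimum on $F_U$ is zero. Among the vertices of $F$, the sum of these functions is minimized exactly on the union of the chosen split faces. This proves (7).

The first claim follows from (7) and Cauchy–Schwarz. For the second, the members of $\Pi_G$ contained in a given $U\in\Pi_F$ are the arm sets of the components of $G\cap F_U$. By (7), monotonicity and Cauchy–Schwarz, they contribute at most $\sqrt{\kappa(F_U)\,x[U]}$ to $s_G(x)$. ∎

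### C.2 A potential that selects a face

Let $e_F$ be an affine function that is nonnegative on $\mathcal P$ and vanishes there exactly on $F$. For constants $\lambda_F\ge0$, put
$$\Phi_F=s_F+\frac{\dim F}d+\lambda_Fe_F,\qquad \Phi=\min_F\Phi_F .$$
The function $\Phi$ is concave, and $0\le\Phi\le\Phi_{\mathcal P}\le\sqrt\kappa+1$. Call $F$ *active* at $x$ if $\Phi_F(x)=\Phi(x)$.

**Lemma 7.** *There are constants $\lambda_F$ and $\varepsilon_0>0$, depending only on $\mathcal X$, such that the following hold at every $x\in\mathcal P$.*

1. *Some distribution with mean $x$ gives probability at least $\varepsilon_0$ to every vertex of every active face.*
2. *Every active face $F$ satisfies $\sum_{i\notin\bigcup\Pi_F}\sqrt{x_i}<1/d$.*

*Proof.* Choose the $\lambda_F$ in order of increasing dimension. Given the choices for the proper faces of $F$, consider the compact set
$$K=\{x\in\mathcal P:\ s_F(x)+\dim F/d\le\Phi_G(x)\text{ for all faces }G\subsetneq F\}.$$
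By Lemma 6, a point of a proper face $G$ violates the inequality for $G$. Hence $K\cap F$ lies in the relative interior of $F$.

Let $\bar x$ be the barycenter of the vertices of $F$. Let $V_\varepsilon$ be the set of $x\in\mathcal P$ that satisfy the inequality in claim 2 and also satisfy $h(x)>\varepsilon h(\bar x)$ for every facet inequality $h\ge0$ of $\mathcal P$ with $h(\bar x)>0$. These sets are open in $\mathcal P$, grow as $\varepsilon\downarrow0$, and cover the relative interior of $F$. By compactness, $K\cap F\subset V_\varepsilon$ for some $\varepsilon\in(0,1)$.

The function $e_F$ is positive on the compact set $K\setminus V_\varepsilon$. Choose $\lambda_F$ so that $\lambda_Fe_F>\sqrt\kappa+1$ there.

If $F$ is active at $x$, then $x\in K$ and $\lambda_Fe_F(x)\le\sqrt\kappa+1$. Hence $x\in V_\varepsilon$, which gives claim 2. Moreover, $(x-\varepsilon\bar x)/(1-\varepsilon)$ lies in the affine hull of $\mathcal P$ and satisfies all its facet inequalities, so it belongs to $\mathcal P$. Thus some distribution with mean $x$ gives each vertex of $F$ probability at least $\varepsilon/|\mathcal X|$. There are finitely many faces, so averaging these distributions over the active ones proves claim 1. ∎

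### C.3 The algorithm and its regret

Follow the regularized leader with constant rate $\eta=1/\sqrt T$ and regularizer
$$\psi=\max_F\psi_F,\qquad \psi_F(x)=-Bm\,\Phi_F(x)-\frac Bd\sum_i\sqrt{x_i}+\|x\|_2^2 .$$
The range of $\psi$ on $\mathcal P$ is $\mathcal O(Bm\sqrt\kappa)$. The penalty in (2) is therefore $\mathcal O(Bm\sqrt{\kappa T})$.

Fix a round, with objective $J$ and iterate $x$. All coordinates of $x$ are positive, so each $\psi_F$ is differentiable at $x$. By the minimax theorem, there is a distribution $\tau$ on the active faces such that $x$ also minimizes the objective with $\sum_F\tau_F\psi_F$ in place of $\psi$. This mixture is at most $\psi$ and equals it at $x$. Hence
$$J(y)-J(x)\ge\eta^{-1}\sum_F\tau_FD_{\psi_F}(y,x).\tag{8}$$

Draw $X$ from the distribution in Lemma 7. For each active $F$, define the following estimators.

- For $U\in\Pi_F$, let $h_U=\sum_{j\in U}x_j\ell_j/(m\,x[U])$ and $\hat h_U=\sum_{j\in U}X_j(\ell_j+2B)/(m\,x[U])$. Then $\mathbb E\hat h_U=h_U+2B$ and $0\le\hat h_U\le4B\,X[U]/x[U]$. Hence $\mathbb E\hat h_U^2\le16B^2/x[U]$.
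- For $i\in U$, the quantity $\ell_i-h_U$ is an average of differences $\ell_i-\ell_j$ with $j\in U$. Each is a sum of at most $d$ differences within single vertices of $F$. Importance weighting gives an unbiased estimate $\hat v_i$ with $|\hat v_i|\le2d/\varepsilon_0$. Put $\hat\ell^F_i=\hat h_U+\hat v_i$.
- For $i\notin\bigcup\Pi_F$, put $\hat v_i=0$ and $\hat\ell_i^F=X_i(\ell_i+2B)/x_i\ge0$. Its second moment is at most $16B^2/x_i$.

Every $\hat\ell^F$ has mean $\ell+2B\mathbf 1$. We update with $\hat\ell=\sum_F\tau_F\hat\ell^F$.

By (8), it suffices to bound $\max_y\{\langle x-y,\hat\ell^F\rangle-\eta^{-1}D_{\psi_F}(y,x)\}$ for each active $F$. We have
$$\langle x-y,\hat\ell^F\rangle=\sum_{U\in\Pi_F}m\hat h_U\,(x[U]-y[U])+\sum_{i\notin\bigcup\Pi_F}(x_i-y_i)\hat\ell_i^F+\langle x-y,\hat v\rangle .$$
Pair these three terms with the three parts of $\psi_F$. Apply Lemma 5 to the first two, and complete the square in the third. The expected maximum is at most
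$$96\eta Bm\sum_{U\in\Pi_F}\sqrt{x[U]}\;+\;96\eta Bd\sum_{i\notin\bigcup\Pi_F}\sqrt{x_i}\;+\;\frac{\eta d^3}{\varepsilon_0^2}.$$
By Lemmas 6 and 7, this is at most $\eta\,(192Bm\sqrt\kappa+d^3/\varepsilon_0^2)$. Summing over the rounds in (2) and using $\kappa\le2(\kappa-1)$ proves the theorem with $C(\mathcal X)=d^3/\varepsilon_0^2$. ∎
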